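# The sharp cost of repeating the forward-backward step in viscosity-type algorithms for variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filali et al. recently proposed inertial viscosity algorithms that apply the forward-backward operator $T$ twice per iteration. We determine how far such repetition can be taken. Fix a step size $\mu\in(0,2\kappa)$, where $\kappa$ is the cocoercivity constant, and put $\beta=1-\mu/(2\kappa)$. Consider all deterministic methods in Hilbert space that access the problem only through $T^m$ and start within unit distance of a solution. We prove that, as $m\to\infty$ and $m\varepsilon^2\to0$, the least number of forward-backward steps that guarantees $\|w-Tw\|\le\varepsilon$ is asymptotic to
$$\frac2\varepsilon+\frac1\beta\max_{\omega^m=1,\ \omega\ne1}\frac{2\log(|1-\omega|/\varepsilon)}{|1-\omega|^2}.$$
The lower bound holds already for affine problems. It is attained, for all nonlinear problems, by anchored iterations followed by unanchored ones. In particular, such methods can keep the optimal cost $O(1/\varepsilon)$ exactly when $m=O((\varepsilon\log(1/\varepsilon))^{-1/2})$, and a larger $m$ can force even the best method to take more iterations.

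**Keywords:** Hilbert space; viscosity approximation; variational inclusion; forward-backward splitting; lower bound; roots of unity

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C60

## 1. Introduction

In what follows, $\mathbb H$ is a real Hilbert space. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants.

A fixed point of a nonexpansive mapping $S:\mathbb H\to\mathbb H$ can be approximated by Halpern's iteration [6],
$$w_{k+1}=\psi_kw_0+(1-\psi_k)Sw_k.$$
The viscosity method of Moudafi [12] replaces the anchor $w_0$ by $Q(w_k)$, where $Q$ is a contraction.

These methods also apply to the variational inclusion problem
$$\text{find }\tilde o\in\mathbb H\text{ with }0\in(B+G)\tilde o,\tag{1.1}$$
where $G$ is maximal monotone and $B$ is $\kappa$-inverse strongly monotone ($\kappa$-ism). The solutions of (1.1) are the fixed points of the forward-backward operator [11]
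$$T=(I+\mu G)^{-1}(I-\mu B),\qquad 0<\mu<2\kappa.$$
To find a solution that is also fixed by $S$, Thong and Vinh [17] combined one forward-backward step with viscosity and with the inertial term of Alvarez and Attouch [1]. Filali, Dilshad, Akram, Khan and Irfan [4] take two consecutive forward-backward steps. With a constant step size, and with $m$ steps in place of two, their first scheme reads as follows.

**Algorithm 1.1.** (For $m=2$, Algorithm 3.1 of [4]) Given $w_0,w_1$, compute for $k\ge1$
$$u_k=\psi_kQ(w_k)+(1-\psi_k)[Sw_k+\sigma_k(w_k-w_{k-1})],\qquad w_{k+1}=T^mu_k.$$

In the experiments of [4], this scheme needs fewer iterations than that of [17], and a comparison of rates is left for future work. It is natural to ask what further repetition can achieve when the other ingredients are chosen as well as possible. We study this for $S=I$, so our lower bound also applies to the common solution problem.

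Let $K_m(\varepsilon)$ be the least number of evaluations of $T^m$ with which a deterministic method can guarantee $\|w-Tw\|\le\varepsilon$, starting within unit distance of a solution. The case $m=1$ is well studied. Sabach and Shtern [15] obtained the order $1/\varepsilon$. Lieder [10] and Kim [9] found tight constants for nonexpansive mappings and resolvents, and Park and Ryu [14] proved that no deterministic method does better. Jia, Shehu and Yao [8] treat the resolvent case through an extremal problem for polynomials, and Jang and Ryu [7] show that derivative information does not improve the order. For general $m$, the lower bound of [14] and the plain forward-backward iteration give
$$\frac1\varepsilon-1\le mK_m(\varepsilon)\le\frac1{\beta\varepsilon^2}+m,\qquad \beta=1-\frac{\mu}{2\kappa}.\tag{1.2}$$
Applying the optimal methods to $T^m$ does not close this gap, because $\|w-T^mw\|$ is small whenever the orbit of $w$ under $T$ is nearly $m$-periodic. We know of no earlier work that determines the cost of such orbits.

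We close the gap, including the leading constant. For $m\geq2$, put
$$\lambda_j=4\sin^2\frac{\pi j}{m}\quad(1\le j\le m/2),\qquad L_m(\varepsilon)=\max_j\frac1{\lambda_j}\log\frac{\lambda_j}{\varepsilon^2}.\tag{1.3}$$
Our main result is that, for fixed $\kappa$ and $\mu$,
$$mK_m(\varepsilon)\sim\frac2\varepsilon+\frac{L_m(\varepsilon)}\beta\qquad\text{as }m\to\infty,\ m\varepsilon^2\to0.\tag{1.4}$$
By (1.2), the condition $m\varepsilon^2\to0$ only excludes cases in which boundedly many iterations suffice.

The lower bound starts from a reduction to polynomials in the manner of Nemirovsky [13]; see also [8, 14]. The main point is to show that the two costs in (1.4) add. The upper bound uses weighted sums of inequalities along an orbit, as Gu and Yang [5] did for the proximal point method. The new step is to show that a nearly periodic orbit of a nonlinear $T$ decays at essentially the rate dictated by the $m$th roots of unity.

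## 2. Preliminaries

Recall that $B$ is $\kappa$-ism if $\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2$ for all $x,y$. We also admit the class $B=0$, with $\kappa=\infty$ and $\beta=1$. The operator $T$ is $1/(1+\beta)$-averaged [3], that is,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\beta\|(I-T)x-(I-T)y\|^2,\qquad x,y\in\mathbb H.\tag{2.1}$$
The solution set of (1.1) is denoted by $\Phi$.

**Definition 2.1.** An *$m$-step method with $k$ iterations* is a deterministic rule that is given $w_0,\kappa,\mu,m,\varepsilon$, chooses $u_1,\dots,u_k\in\mathbb H$ successively, receives $T^mu_i$ after choosing $u_i$, and returns a point $\hat w$. Each choice may depend in any way on the earlier answers. The number $K_m(\varepsilon)$ is the least $k$ such that, in every real Hilbert space, some such method achieves $\|\hat w-T\hat w\|\le\varepsilon$ for all problems (1.1) with $\operatorname{dist}(w_0,\Phi)\le1$.

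**Remark 2.1.** For $S=I$, the definition covers Algorithm 1.1 with any prescribed $Q$ and $w_1$, and with weights chosen deterministically from the iterates. It also allows restarts and unlimited memory. An initial distance $R$ corresponds, by scaling, to replacing $\varepsilon$ by $\varepsilon/R$.

**Lemma 2.1.** [10] *Let $U$ be nonexpansive with a fixed point $\tilde o$. Put $u_1=w_0$ and $u_k=\frac1kw_0+(1-\frac1k)Uu_{k-1}$. Then $\|u_k-\tilde o\|\le\|w_0-\tilde o\|$ and $\|u_k-Uu_k\|\le2\|w_0-\tilde o\|/k$.*

For a polynomial $P$, write $\|P\|_r=\max_{|u|=r}|P(u)|$. The next facts are classical; see [18].

**Lemma 2.2.** *Let $\deg P\le n$ and $0<r<1$.*

(a) *We have $\|P\|_1\le r^{-n}\|P\|_r$. Moreover, with $\mathcal P_r$ the Poisson kernel of total mass one,*
$$\log|P(1)|\le n\log\frac1r+\int_{-\pi}^{\pi}\log|P(re^{i\xi})|\,\mathcal P_r(\xi)\,d\xi.$$

(b) *If $P$ contains only the powers $u^h,\dots,u^n$, then $|P'(1)-\frac{n+h}2P(1)|\le\frac{n-h}2\|P\|_1$.*

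(c) *For integers $0\le h<h'$, let $V$ multiply the coefficient of $u^l$ by $\frac{(h'-l)_+-(h-l)_+}{h'-h}$. Then $\deg VP\le h'$, the polynomial $P-VP$ is divisible by $u^h$, and $\|VP\|_r\le\frac{h'+h}{h'-h}\|P\|_r$.*

Part (a) follows from the subharmonicity of $\log|v^nP(r/v)|$. Part (b) is Bernstein's inequality for $e^{-i(n+h)\xi/2}P(e^{i\xi})$, and $V$ in (c) is a de la Vallée Poussin mean.

**Lemma 2.3.** *Let $m\to\infty$ and $\varepsilon\to0$, put $t=m\varepsilon$, and let $j$ attain the maximum in (1.3).*

(a) *If $t\to0$, then eventually $j=1$, and $L_m(\varepsilon)\sim\frac{m^2}{2\pi^2}\log\frac1t$.*

(b) *If $t\ge t_0>0$, then $\lambda_j\asymp\varepsilon^2$, $\log(\lambda_j/\varepsilon^2)\asymp1$, and eventually*
$$(\sqrt e+2\pi/t)^{-2}\le\varepsilon^2L_m(\varepsilon)\le1/e.$$

*Proof.* The function $\lambda^{-1}\log(\lambda/\varepsilon^2)$ increases up to $\lambda=e\varepsilon^2$, where it equals $1/(e\varepsilon^2)$, and then decreases. Since $\lambda_1\sim4\pi^2/m^2$, this gives (a) and the upper bound in (b).

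The numbers $0,\sqrt{\lambda_1},\sqrt{\lambda_2},\dots$ have gaps at most $2\pi\varepsilon/t$. One of them therefore lies in $[\sqrt e\,\varepsilon,(\sqrt e+2\pi/t)\varepsilon]$, which gives the lower bound. Thus $x=\lambda_j/\varepsilon^2$ has $x^{-1}\log x$ bounded below by a positive constant, and the rest of (b) follows. □

On $\mathbb C$, viewed as a real Hilbert space, multiplication by $b$ is $\kappa$-ism if $\operatorname{Re}b\ge\kappa|b|^2$, and multiplication by $g$ is monotone if $\operatorname{Re}g\ge0$. The resulting operators $T$ are the multiplications by the elements of
$$\Sigma=\Big\{\frac{1-\mu b}{1+\mu g}:\ \operatorname{Re}b\ge\kappa|b|^2,\ \operatorname{Re}g\ge0\Big\},$$
where $b=0$ if $\kappa=\infty$.

**Lemma 2.4.** *We have $(0,1]\subset\Sigma$. For each $\beta'>\beta$ there is $\phi_0>0$ such that $e^{-s+i\phi}\in\Sigma$ whenever $|\phi|\le\phi_0$ and $s\ge\beta'\phi^2/2$.*

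*Proof.* The denominator ranges over the half-plane with real part at least $1$. Hence $\Sigma$ is stable under multiplication by $(0,1]$, and it contains $1$. The choices $b=(1-e^{i\theta})/(2\kappa)$ and $\mu g=-i\beta\theta$ give
$$z=\frac{\beta+(1-\beta)e^{i\theta}}{1-i\beta\theta}\in\Sigma,\qquad \arg z=\theta+O(\theta^3),\qquad |z|^2=1-\beta\theta^2+O(\theta^4).$$
The claim follows by letting $\theta$ vary near $0$. □

## 3. Main contribution

All asymptotic statements in this section refer to a sequence of pairs $(m,\varepsilon)$, under the following assumptions:

$(\mathbf A_1)$ $\kappa$ and $\mu\in(0,2\kappa)$ are fixed, and $\beta=1-\mu/(2\kappa)$;

$(\mathbf A_2)$ $m\to\infty$ and $m\varepsilon^2\to0$.

We keep the notation $t=m\varepsilon$. By passing to subsequences, it suffices in each theorem to treat **Case I**, in which $t\ge t_0>0$, and **Case II**, in which $t\to0$.

**Proposition 3.1.** *If $K_m(\varepsilon)\le k$, there is a real polynomial $p$ with $\deg p\le k$, $p(1)=1$ and*
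$$|1-z|\,|p(z^m)|\le\varepsilon\qquad\text{for all }z\in\Sigma.\tag{3.1}$$

*Proof.* Fix $z_1,\dots,z_n\in\Sigma$ and a probability vector $\nu$. On the real Hilbert space $E=\mathbb C^n$, take diagonal operators $B_0,G_0$ as in the definition of $\Sigma$, with forward-backward operator $Z=\operatorname{diag}(z_l)$. Put $M=Z^m$ and $o=(\sqrt{\nu_l})_l$.

Let $\mathbb H=\ell_2$ and $w_0=0$. For a linear isometry $J:E\to\mathbb H$, set
$$Bx=JB_0(J^*x-o),\qquad Gx=JG_0(J^*x-o).$$
Then $B$ is $\kappa$-ism, $G$ is maximal monotone, and $Jo$ is a solution of norm one. Also,
$$T^lx=x+J(Z^l-I)(J^*x-o),\qquad l\ge1.$$

Let $E_i$ be the real span of $\{M^l(I-M)o:0\le l<i\}$, with $E_0=\{0\}$. We construct $J$ while the method runs. When $u_i$ is chosen, $J$ is already defined on $E_{i-1}$. Extend it isometrically to $E_i$, taking any new direction orthogonal to $u_1,\dots,u_i$. All later directions will also be orthogonal to $u_i$. Hence $J^*u_i$ lies in $E_{i-1}$ and is already determined. Since $(M-I)(J^*u_i-o)\in E_i$, the answer $T^mu_i$ is determined as well.

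When $\hat w$ is returned, extend $J$ to $E$ using directions orthogonal to $u_1,\dots,u_k,\hat w$. Then $J^*\hat w\in E_k$. Thus $o-J^*\hat w=p(M)o$ for a real polynomial $p$ with $\deg p\le k$ and $p(1)=1$, and
$$\sum_l\nu_l|1-z_l|^2|p(z_l^m)|^2=\|\hat w-T\hat w\|^2\le\varepsilon^2.$$

The left side is convex in $p$ and linear in $\nu$, and $\nu$ ranges over a compact simplex. The minimax theorem [16] gives $\inf_p\max_l|1-z_l||p(z_l^m)|\le\varepsilon$. If the $z_l$ include $k+1$ distinct points of $(0,1)$, this maximum has compact sublevel sets in $p$, so the infimum is attained. The finite intersection property now yields (3.1). □

**Theorem 3.1.** *If $(A_1)$ and $(A_2)$ hold, then*
$$mK_m(\varepsilon)\ge(1-o(1))\Big(\frac2\varepsilon+\frac{L_m(\varepsilon)}\beta\Big).$$

*Proof.* Let $k=K_m(\varepsilon)$, take $p$ from Proposition 3.1, and fix $\beta'>\beta$. Let $j$ attain the maximum in (1.3), and put
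$$\theta=2\pi j/m,\qquad\tau=\beta'm\theta^2/2.$$
By Lemma 2.3, in both cases $\theta\to0$, $\theta^2\sim\lambda_j$ and $\tau\to0$.

For large $m$ and $0\le\xi\le\pi$, Lemma 2.4 shows that $z=\exp(-\tau/m+i(\theta-\xi/m))$ belongs to $\Sigma$. Moreover,
$$z^m=e^{-\tau-i\xi},\qquad|1-z|\ge\sin(\theta-\xi/m)\ge\Big(1-\frac\xi{2\pi}\Big)\sin\theta.$$
Since $p$ is real, (3.1) gives
$$|p(e^{-\tau+i\xi})|\le\frac{\varepsilon}{(1-|\xi|/(2\pi))\sin\theta},\qquad|\xi|\le\pi.\tag{3.2}$$

**Case I.** Apply Lemma 2.2(a) with $r=e^{-\tau}$. The Poisson kernel concentrates at $\xi=0$, so
$$k\tau\ge\log\frac{\sin\theta}\varepsilon-o(1)=\frac12\log\frac{\lambda_j}{\varepsilon^2}-o(1).$$
By Lemma 2.3(b), we obtain $mk\ge(1-o(1))L_m(\varepsilon)/\beta'$, while $2/\varepsilon=o(L_m(\varepsilon))$. Letting $\beta'\downarrow\beta$ settles this case.

**Case II.** Now $j=1$ and $\tau=2\pi^2\beta'/m$. For large $m$, (3.2) and the maximum principle give
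$$|p(\zeta)|\le t\qquad\text{for }|\zeta|\le e^{-\tau}.\tag{3.3}$$

We also need a bound on a circle through $1$. Put $\alpha=1-3\beta'/m$, and let $\zeta=1-\alpha+\alpha e^{i\omega}$ with $|\omega|\le\pi$. Its argument $\xi$ satisfies $|\xi|\le|\omega|$. For large $m$, therefore,
$$|\zeta|^2=1-4\alpha(1-\alpha)\sin^2\frac\omega2\le e^{-4\alpha(1-\alpha)\xi^2/\pi^2}\le e^{-\beta'\xi^2/m}.$$
By Lemma 2.4, the principal $m$th root $z$ of $\zeta$ lies in $\Sigma$. Since $|1-\zeta|\le m|1-z|$, we get
$$|(1-\zeta)p(\zeta)|\le t.\tag{3.4}$$

Set $P(u)=p(1-\alpha+\alpha u)$, and define $r$ by $1-\alpha+\alpha r=e^{-\tau}$. Then $\log(1/r)\sim\tau$, and (3.3) and (3.4) imply
$$P(1)=1,\qquad\|P\|_r\le t,\qquad\|(1-u)P\|_1\le t/\alpha.$$
By Lemmas 2.2(a) and 2.3(a),
$$k\ge\Lambda:=\frac{\log(1/t)}{\log(1/r)}\sim\frac{L_m(\varepsilon)}{\beta'm}.$$

It remains to show that about $2/t$ further iterations are needed. Fix $\eta\in(0,1/2)$, and put
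$$\ell=\lceil\eta/t\rceil,\qquad h=\lfloor(1-2\eta)\Lambda\rfloor,\qquad h'=\lfloor(1-\eta)\Lambda\rfloor,\qquad F(u)=\frac{\alpha}{t\ell}(1-u^\ell)P(u).$$
Then $\deg F\le k+\ell$, and
$$F(1)=0,\qquad|F'(1)|=\alpha/t,\qquad\|F\|_1\le1,\qquad\|F\|_r\le2t/\eta.$$
By Lemma 2.2(a) and (c), the low-degree part of $F$ is uniformly small:
$$\varrho:=\|VF\|_1\le r^{-h'}\,\frac{h'+h}{h'-h}\cdot\frac{2t}\eta=O_\eta(t^\eta)\to0.$$
Apply Lemma 2.2(b) to $VF$ and to $F-VF$. The latter contains only powers between $h$ and $k+\ell$, and its modulus at $1$ is at most $\varrho$. Hence
$$\frac\alpha t\le h'\varrho+\frac{k+\ell-h}2(1+\varrho)+\frac{k+\ell+h}2\varrho.$$
Since $h'\le k$, it follows that $(1+4\varrho)(k+\ell)\ge2\alpha/t+h$. Therefore
$$mk\ge(1-o(1))\Big(\frac{2-\eta}\varepsilon+(1-2\eta)\frac{L_m(\varepsilon)}{\beta'}\Big).$$
Letting $\eta\downarrow0$ and $\beta'\downarrow\beta$ completes the proof. □

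The bound is attained by the following instance of Algorithm 1.1, with $S=I$, $Q\equiv w_0$ and no inertia.

**Algorithm 3.1.** Two-phase anchored method

Choose integers $k_1\ge1$ and $k_2\ge0$, and set $w_1=w_0$.

**Iterative step:** For $k=1,\dots,k_1+k_2$, compute
$$u_k=\psi_kw_0+(1-\psi_k)w_k,\qquad w_{k+1}=T^mu_k,\qquad\text{where }\psi_k=\begin{cases}1/k,&k\le k_1,\\0,&k>k_1.\end{cases}$$
Return $\hat w=w_{k_1+k_2+1}$, which equals $T^{m(k_2+1)}u_{k_1}$.

The first phase produces a nearly periodic point. To analyze the second phase, fix $x\in\mathbb H$ and $\tilde o\in\Phi$, and write
$$x_n=T^nx-\tilde o,\qquad d_n=x_n-x_{n+1},\qquad e_n=x_n-x_{n+m}.$$
Three applications of (2.1) give
$$\begin{aligned}\|x_{n+1}\|^2&\le\|x_n\|^2-\beta\|d_n\|^2,\\ \|d_{n+1}\|^2&\le\|d_n\|^2-\beta\|d_n-d_{n+1}\|^2,\\ \|e_{n+1}\|^2&\le\|e_n\|^2-\beta\|d_n-d_{n+m}\|^2.\end{aligned}\tag{3.5}$$

**Proposition 3.2.** *Let $m\ge6$, $0<\eta\le1$ and $\gamma=\beta/(1+\eta)$, and let $N\ge1/\gamma$ be an integer. If $\|x_0\|\le1$ and $\|e_0\|\le\delta\le1$, then*
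$$\|d_{N+2m}\|^2\le(1+30\delta)\max_j\lambda_je^{-\gamma\lambda_jN}+\frac{30\delta^2}{\eta m^2}.\tag{3.6}$$

*Proof.* **Step 1: Closing up the orbit.** For a sequence $f$ in $\mathbb H$, put $(\nabla f)_i=f_i-f_{i+1}$ and
$$[f]_n=\frac1m\sum_{i=0}^{m-1}\Big(\frac im\|f_{n+i}\|^2+\Big(1-\frac im\Big)\|f_{n+m+i}\|^2\Big).$$
Define
$$a_n=[x]_n,\qquad b_n=[d]_n,\qquad c_n=[\nabla d]_n,\qquad q_n=\frac1m\sum_{i=1}^m\|d_{n+i}-d_{n+m+i}\|^2.$$
By (3.5), we have $a_n\le1$, $\|e_n\|\le\delta$, and
$$a_{n+1}\le a_n-\gamma b_n,\qquad b_{n+1}\le b_n-\gamma(1+\eta)c_n,\qquad\gamma\sum_{n\ge0}q_n\le\delta^2.\tag{3.7}$$

Fix $n$. For $0\le i\le m$, set
$$X_i=\frac imx_{n+i}+\Big(1-\frac im\Big)x_{n+m+i},\qquad Y_i=\frac imd_{n+i}+\Big(1-\frac im\Big)d_{n+m+i}.$$
Since $X_0=X_m$ and $Y_0=Y_m$, these are functions on $\mathbb Z/m\mathbb Z$. Let $|\cdot|$ denote the root mean square norm on this group. By convexity, $|X|^2\le a_n$. For $0\le i<m$,
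$$\begin{aligned}(\nabla X)_i&=Y_i-\frac1me_{n+i+1},\\(\nabla Y)_i&=\frac im(\nabla d)_{n+i}+\Big(1-\frac im\Big)(\nabla d)_{n+m+i}-\frac1m(d_{n+i+1}-d_{n+m+i+1}).\end{aligned}$$

The first identity shows that the mean $\bar Y$ has norm at most $\delta/m$. It also shows that $Y-\bar Y-\nabla X$ has mean zero and values of norm at most $2\delta/m$. Taking partial sums, we obtain a function $W$ on $\mathbb Z/m\mathbb Z$ with $\nabla W=Y-\bar Y$ and $|W-X|\le2\delta$. Consequently,
$$|W|^2\le a_n+8\delta,\qquad|\nabla W|^2\ge b_n-\frac{q_n}4-\frac{\delta^2}{m^2},\qquad|\nabla^2W|^2\le(1+\eta)c_n+\frac{2q_n}{\eta m^2}.\tag{3.8}$$
The middle estimate uses $|\nabla W|^2=|Y|^2-\|\bar Y\|^2$ and the identity
$$\|sv+(1-s)v'\|^2=s\|v\|^2+(1-s)\|v'\|^2-s(1-s)\|v-v'\|^2.$$
The last estimate uses the formula for $\nabla Y$ and Young's inequality.

**Step 2: A gap in the spectrum.** On $[0,1/\gamma]$, the function $f(r)=r(1-\gamma r)^N$ increases up to $r_*=1/(\gamma(N+1))<1$ and then decreases. We may assume that $r_*$ is none of the $\lambda_j$; otherwise, decrease $\eta$ slightly and pass to the limit in (3.6). Put
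$$D=\max\{f(\lambda_j):\lambda_j\le1/\gamma\}.$$
This is positive because $\lambda_1\le1<1/\gamma$. The equation $f(r)=D$ has two roots $r_1<r_*<r_2$ in $(0,1/\gamma)$, and no $\lambda_j$ lies strictly between them. We claim that
$$r_1\le eD,\qquad r_2\le4\pi^2/m^2+4eD.\tag{3.9}$$
The first bound follows from $(1-\gamma r_1)^N\ge(1-\frac1{N+1})^N\ge1/e$. For the second, take the least $\lambda_j$ exceeding $r_1$, which exists since $r_1<1$. Then $r_2\le\lambda_j$, and either $j=1$ or $\lambda_j\le4\lambda_{j-1}\le4r_1$.

On $\mathbb Z/m\mathbb Z$, the operator $\nabla$ is normal, and the eigenvalues of $\nabla^*\nabla$ are $0$ and the $\lambda_j$. The polynomial $(r-r_1)(r-r_2)$ is nonnegative at all of them. Thus
$$|\nabla^2W|^2-(r_1+r_2)|\nabla W|^2+r_1r_2|W|^2\ge0.$$
Together with (3.7) and (3.8), this gives
$$b_{n+1}\le(1-\gamma(r_1+r_2))b_n+\gamma r_1r_2a_n+\gamma R_n,\tag{3.10}$$
where
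$$R_n=\Big(\frac2{\eta m^2}+\frac{r_2}2\Big)q_n+r_2\Big(\frac{2\delta^2}{m^2}+8r_1\delta\Big).$$

**Step 3: Summation.** Put $\rho_i=1-\gamma r_i$. For $0\le n\le N$, define $g_n,h_n$ by
$$g_n+h_nr_i=r_i\rho_i^{N-n},\qquad i=1,2.$$
Since $r_i\rho_i^N=D$, the solution is
$$g_n=r_1r_2\frac{\rho_1^{N-n}-\rho_2^{N-n}}{r_2-r_1}\ge0,\qquad h_n=D\,\frac{\rho_2^{-n}-\rho_1^{-n}}{r_2-r_1}\ge0.$$
We have $(g_0,h_0)=(D,0)$, $(g_N,h_N)=(0,1)$ and $h_n\le\rho_2^{N-n}$. Using $r_i^2=(r_1+r_2)r_i-r_1r_2$, we also find
$$g_n=g_{n+1}+\gamma r_1r_2h_{n+1},\qquad h_n=(1-\gamma(r_1+r_2))h_{n+1}-\gamma g_{n+1}.$$
Multiply the first inequality of (3.7) by $g_{n+1}$ and (3.10) by $h_{n+1}$, and add:
$$g_{n+1}a_{n+1}+h_{n+1}b_{n+1}\le g_na_n+h_nb_n+\gamma h_{n+1}R_n.$$
Sum over $0\le n<N$, using $h_n\le1$ and $\gamma r_2\sum_nh_{n+1}\le1$. By (3.7) and (3.9),
$$b_N\le D+\Big(\frac2{\eta m^2}+\frac{r_2}2\Big)\delta^2+\frac{2\delta^2}{m^2}+8r_1\delta\le(1+10e\delta)D+\frac{(4+2\pi^2)\delta^2}{\eta m^2}.$$
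Finally, $\|d_{N+2m}\|^2\le b_N$ by monotonicity, and $D\le\max_j\lambda_je^{-\gamma\lambda_jN}$. □

The next lemma will remove the constant $30/\eta$. It is a quantitative form of the identity $\lim\|d_n\|=\lim\|e_n\|/m$ of Baillon, Bruck and Reich [2].

**Lemma 3.1.** *Let $m\ge1$ and $0<\eta<1$. If $\|e_0\|\le(1-\eta)m\varepsilon$, then for all integers $n,l\ge0$,*
$$\|d_{n+lm}\|^2\le\max\{\varepsilon^2,\ e^{-\beta\eta^2l/m}\|d_n\|^2\}.$$

*Proof.* The vector $e_n/m$ is the mean of $d_n,\dots,d_{n+m-1}$. By the Cauchy–Schwarz inequality and (3.5),
$$\Big\|d_n-\frac{e_n}m\Big\|^2\le m\sum_{i=0}^{m-1}\|d_{n+i}-d_{n+i+1}\|^2\le\frac m\beta\big(\|d_n\|^2-\|d_{n+m}\|^2\big).$$
If $\|d_n\|>\varepsilon$, the left side is at least $\eta^2\|d_n\|^2$, so $\|d_{n+m}\|^2\le(1-\beta\eta^2/m)\|d_n\|^2$. Since $\|d_n\|$ is nonincreasing, iteration proves the claim. □

**Theorem 3.2.** *Suppose that $(A_1)$ and $(A_2)$ hold. Then $k_1,k_2$ can be chosen, depending only on $m,\varepsilon,\beta$, so that*
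$$m(k_1+k_2)\le(1+o(1))\Big(\frac2\varepsilon+\frac{L_m(\varepsilon)}\beta\Big)$$
*and Algorithm 3.1 achieves $\|\hat w-T\hat w\|\le\varepsilon$ for every problem (1.1) with $\operatorname{dist}(w_0,\Phi)\le1$.*

*Proof.* Fix $\eta\in(0,1/2)$ and put $\gamma=\beta/(1+\eta)$. Let $\tilde o$ be the solution nearest to $w_0$, and let $x=u_{k_1}$. Lemma 2.1 gives $\|x_0\|\le1$ and $\|e_0\|\le2/k_1$. The final residual is $\|d_{m(k_2+1)}\|$.

**Case I.** Take
$$\delta=\sqrt m\,\varepsilon,\qquad k_1=\lceil2/\delta\rceil,\qquad N=\lceil L_m((1-\eta)\varepsilon)/\gamma\rceil,\qquad k_2=\lceil N/m\rceil+1.$$
By (1.3), $\lambda_je^{-\gamma\lambda_jN}\le(1-\eta)^2\varepsilon^2$ for every $j$. Since $\delta\to0$, (3.6) eventually gives
$$\|d_{N+2m}\|^2\le(1+30\delta)(1-\eta)^2\varepsilon^2+\frac{30\varepsilon^2}{\eta m}\le\varepsilon^2.$$

Both $mk_1$ and $m$ are $o(\varepsilon^{-2})$, whereas $L_m(\varepsilon)\asymp\varepsilon^{-2}$. A maximizer for $L_m((1-\eta)\varepsilon)$ has $\lambda_j>(1-\eta)^2\varepsilon^2$. Hence
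$$L_m((1-\eta)\varepsilon)\le L_m(\varepsilon)+\frac{2\log(1/(1-\eta))}{(1-\eta)^2\varepsilon^2}\le(1+C\eta)L_m(\varepsilon),$$
where $C$ depends only on $t_0$. Thus
$$m(k_1+k_2)\le(1+\eta)(1+C\eta+o(1))L_m(\varepsilon)/\beta.$$

**Case II.** Take
$$\delta=(1-\eta)t,\qquad k_1=\lceil2/\delta\rceil,\qquad N=\lceil L_m(\varepsilon)/\gamma\rceil.$$
Now (3.6) gives $\|d_{N+2m}\|^2\le(31+30/\eta)\varepsilon^2$. By Lemma 3.1, a further $O_\eta(m^2)$ applications of $T$ bring the residual down to $\varepsilon$. Since $m^2=o(L_m(\varepsilon))$ by Lemma 2.3(a), we can choose $k_2$ so that
$$m(k_1+k_2)\le(1+o(1))\Big(\frac2{(1-\eta)\varepsilon}+(1+\eta)\frac{L_m(\varepsilon)}\beta\Big).$$

In both cases $\eta$ is arbitrary, so a successful pair $(k_1,k_2)$ with least sum satisfies the stated bound. □

**Corollary 3.1.** *Under $(A_1)$ and $(A_2)$, formula (1.4) holds, and Algorithm 3.1 with suitable $k_1,k_2$ is asymptotically optimal among all $m$-step methods.*

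## 4. Applications

Throughout this section, $(A_1)$ is in force.

### 4.1. Repetition that preserves the optimal order

**Theorem 4.1.** *Let $\varepsilon\to0$, and let $m=m(\varepsilon)\ge1$ be arbitrary. Then*
$$mK_m(\varepsilon)=O(1/\varepsilon)\quad\Longleftrightarrow\quad m=O\Big(\frac1{\sqrt{\varepsilon\log(1/\varepsilon)}}\Big).$$

*Proof.* By passing to subsequences, we may assume that $m$ is constant or tends to infinity. For constant $m$, Lemmas 2.1 and 3.1, with $\eta=1/2$ and $\|d_0\|\le2$, show that $k_1=O(1/\varepsilon)$ and $k_2=O(\log(1/\varepsilon))$ suffice. Both assertions then hold.

Let $m\to\infty$. For $\varepsilon<1$ we have $K_m(\varepsilon)\ge1$, because $p\equiv1$ violates (3.1) near $z=0$. Either assertion therefore implies $m=O(1/\varepsilon)$, so (1.4) applies. By Lemma 2.3, the first assertion is equivalent to
$$m\varepsilon\to0\quad\text{and}\quad m^2\log\frac1{m\varepsilon}=O(1/\varepsilon).$$
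Both this condition and the second assertion force $m=O(\varepsilon^{-1/2})$. In that range $\log(1/(m\varepsilon))\asymp\log(1/\varepsilon)$, so they are equivalent. □

### 4.2. The number of iterations

**Theorem 4.2.** *Fix $a\in(0,2)$ and let $m=\lceil\varepsilon^{-a}\rceil$. As $\varepsilon\to0$,*
$$K_m(\varepsilon)\sim\begin{cases}2\,\varepsilon^{a-1},&0<a<\frac12,\\[4pt]\dfrac{1-a}{2\pi^2\beta}\,\varepsilon^{-a}\log\dfrac1\varepsilon,&\frac12\le a<1,\\[8pt]\dfrac{\log(2\pi)}{2\pi^2\beta}\,\varepsilon^{-1},&a=1,\\[8pt]\dfrac1{e\beta}\,\varepsilon^{a-2},&1<a<2.\end{cases}$$

*Proof.* For $a\ne1$, combine (1.4) with Lemma 2.3. For $a=1$, we have $\lambda_1/\varepsilon^2\to4\pi^2>e$, so the maximum in (1.3) is attained at $j=1$. □

**Remark 4.1.** Raising $m$ from $\varepsilon^{-1/2}$ to $\varepsilon^{-1}$ makes each iteration more expensive. It also raises the necessary number of iterations from order $\varepsilon^{-1/2}\log(1/\varepsilon)$ to order $\varepsilon^{-1}$, the order already available with $m=1$.

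**Remark 4.2.** If $(A_2)$ holds and $m\varepsilon\to\infty$, then $mK_m(\varepsilon)\sim1/(e\beta\varepsilon^2)$. For $B=0$, this equals the cost of the plain proximal point method found in [5]. In this range, no $m$-step method improves even its leading constant.

## 5. An example

Algorithm 3.1 switches the anchor off before it ends. The parameter conditions of [4] keep it active, since they imply
$$\psi_k\in(0,1),\qquad\psi_k\to0,\qquad\sum_k\psi_k=\infty,\qquad\sigma_k\|w_k-w_{k-1}\|=o(\psi_k).\tag{5.1}$$
Under (5.1), increasing $m$ cannot make the worst-case residual small compared with $\psi_k$.

**Example 5.1.** (Two dimensions) Fix $\beta'>\beta$ and let $\mathbb H=\mathbb C$. For large $m$, Lemma 2.4 provides linear $B$ and $G$ for which $T$ is multiplication by
$$z=\exp\Big(-\frac{2\pi^2\beta'}{m^2}+\frac{2\pi i}m\Big).$$
Then $\Phi=\{0\}$, and $\zeta=z^m=e^{-2\pi^2\beta'/m}$ lies in $(0,1)$. Run Algorithm 1.1 with $S=I$, any contraction $Q$, and any parameters satisfying (5.1).

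From $|w_{k+1}|\le\zeta(|w_k|+O(\psi_k))$ we get $w_k\to0$. Hence
$$w_{k+1}-\zeta w_k=\zeta\psi_k(Q(0)+o(1)).$$
Summing gives $(1-\zeta)\sum_{k\le n}w_k=\zeta(Q(0)+o(1))\sum_{k\le n}\psi_k$. Therefore
$$\limsup_{k\to\infty}\frac{|w_k-Tw_k|}{\psi_k}\ge\frac{\zeta\,|1-z|}{1-\zeta}\,|Q(0)|.$$
As $m\to\infty$, the right side tends to $|Q(0)|/(\pi\beta')$. This is positive unless $Q$ already fixes the solution.

## 6. Conclusions

For a fixed step size, and as $m\to\infty$ with $m\varepsilon^2\to0$, we have found the exact leading-order cost of deterministic methods that take $m$ consecutive forward-backward steps per iteration. The term $2/\varepsilon$ pays for finding a nearly $m$-periodic point, and the term $L_m(\varepsilon)/\beta$ pays for damping its orbit. An anchored phase followed by an unanchored phase attains their sum, so inertia, memory and adaptivity cannot improve the leading term.

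We have not determined the leading constant for bounded $m$. The lower bound also does not cover randomized methods, or methods that vary the step size or the number of repetitions, and the upper bound is proved for $S=I$.
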